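\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}

\newcommand{\Nat}{\mathbb N}
\newcommand{\Int}{\mathbb Z}
\newcommand{\Real}{\mathbb R}
\newcommand{\inv}{\mathsf{inv}}
\newcommand{\exit}{\mathsf{exit}}
\newcommand{\rate}{\mathsf{rate}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\cW}{\mathcal W}

\title{Approximate Reachability for Higher-Dimensional Timed Automata
  with Polynomial Constraints on Durations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We equip higher-dimensional timed automata with observers, which
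  accumulate durations at integer rates and are read at the end of a
  run, and ask for an accepting run whose observer values lie in a
  semialgebraic set, given by an existential formula.  We prove that
  up to an additive tolerance on these values, this problem is
  PSPACE-complete, like ordinary reachability.  The number of
  observers is arbitrary, and the set need be neither bounded nor
  convex.  The main tool is a polynomial-space algorithm which tells
  semialgebraic sets containing an integer point from those keeping a
  given positive distance from all integer points.  We also show that
  decidability is lost if the tolerance decays like a power of the
  values.
\end{abstract}

\section{Introduction}

Higher-dimensional timed automata (HDTA) model systems in which events
take time and may overlap.  They were introduced
by~\citet{Fahrenberg18} as a common extension of higher-dimensional
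automata~\citep{Pratt91, Glabbeek06} and timed
automata~\citep{AlurD94}, and his main theorem is that their
reachability problem is PSPACE-complete.  Later work has developed the
formalism and its language theory~\citep{Fahrenberg22, Amrane24}.

Reachability says nothing about how long each action has been running
in total, or for how long two actions have overlapped.  Clocks cannot
measure such quantities, as they cannot be stopped.  For timed
automata, the usual remedy is to add \emph{observers}: variables which
grow at a rate depending on the location and are read only when the
run is over~\citep{AlurCH97}.  One then asks for an accepting run
whose vector of observer values belongs to a target set $T$.

The results we know of concern linear targets.  Minimizing one
observer is PSPACE-complete~\citep{BouyerBBR07}.  For non-negative
rates, \citet{Franzle18} show PSPACE-completeness when $T$ is given by
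upper bounds only or by lower bounds only.  They also show that mixing
the two is decidable for three observers and undecidable in general,
and that decidability returns if an additive tolerance $\epsilon>0$ is
granted.  The most general result of this last kind is due
to~\citet{Scoones25}, who treat rates of both signs and polyhedral
targets in nondeterministic exponential time.

We would like $T$ to be given by arbitrary polynomial constraints, so
that it can speak of products, variances or correlations of durations.
Bounded targets present no new obstacle to decidability, since they
can be covered by finitely many small boxes; boundedness is also what
underlies the approximate decision procedures of~\citet{GaoAC12}.
Unbounded targets are another matter.  Observers can count, so the
problem contains an approximate version of Hilbert's tenth problem,
with a fixed tolerance and no bound on the solutions.  We are not
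aware of any earlier decision procedure for it.

We show that the problem is decidable, and that it is no harder than
ordinary reachability: \emph{given an HDTA with any number of
  observers with integer rates, an existential formula defining $T$,
  and $\epsilon>0$ in binary, it is PSPACE-complete to distinguish the
  case that some accepting run has its value in $T$ from the case that
  none has its value within $\epsilon$ of $T$.}  When $T$ is the whole
space, the tolerance plays no role and this is the theorem
of~\citet{Fahrenberg18}.  The result also applies to timed automata,
where it extends that of~\citet{Scoones25} from polyhedra to all
semialgebraic sets, within a smaller complexity class.  It does not
subsume the results quoted above which constrain observers without
tolerance.

The proof has two parts.  The first reduces the question to one about
integer points near a semialgebraic set.  It adapts the simplex
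automaton of~\citet{Franzle18}, using digitization in the style
of~\citet{HenzingerMP92}; we give the details because we need strict
invariants and a space bound.

The second part contains the new ideas.  For convex sets, integer
points can be found by way of the flatness theorem: a convex set
without integer points is thin in some integer direction.  This is
used by~\citet{KhachiyanP00}, and also by~\citet{Scoones25}.  It fails
without convexity, as a long L-shaped curve shows.  We cut the set
into exponentially many parts instead.  On each part, every short
integer linear form either takes few integer values, or can be made to
vary so much that its fractional part is nearly equidistributed.  The
closest earlier work here is that of~\citet{PeterzilS18}, who, after
questions of Ullmo and Yafaev, describe the closure of the image of an
o-minimal set in a torus by means of finitely many subtori.  Our
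decomposition may be seen as an algorithmic counterpart at finite
precision, but does not use their theorem.

In summary, we provide (1)~an extension of HDTA by observers and
semialgebraic targets, in Sect.~\ref{se:obs}; (2)~a proof that the
tolerance cannot be allowed to decay polynomially, in
Sect.~\ref{se:lower}; (3)~a polynomial-space algorithm for detecting
integer points in semialgebraic sets up to a tolerance, in
Sect.~\ref{se:lattice}; and (4)~PSPACE-completeness of approximate
reachability, in Sects.~\ref{se:runs} and~\ref{se:main}, also for
tensor products given by their factors, in Sect.~\ref{se:tensor}.

\section{Preliminaries}

Numbers in inputs are written in binary, $\|\cdot\|$ is the maximum
norm, $u\cdot x$ is the scalar product, and $\log$ has base $2$.

\subsection{Higher-Dimensional Timed Automata}

We follow~\citet{Fahrenberg18}.  A \emph{precubical set} $L$ consists
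of disjoint sets $L_n$ of \emph{$n$-cubes}, for $n\in\Nat$, and face
maps $\delta_k^0,\delta_k^1:L_n\to L_{n-1}$, for $1\le k\le n$, such
that $\delta_k^\nu\delta_\ell^\mu=\delta_{\ell-1}^\mu\delta_k^\nu$
whenever $k<\ell$.  A \emph{higher-dimensional automaton}
$(L,l^0,L^f,\lambda)$ is a finite precubical set with an initial state
$l^0\in L_0$, accepting states $L^f\subseteq L_0$, and a labeling
$\lambda$ of each $n$-cube by a multiset of $n$ actions, those running
in it.  Opposite faces of a cube have the same label, obtained by
removing one action from that of the cube.

Let $C$ be a finite set of clocks.  An \emph{HDTA}
$A=(L,l^0,L^f,\lambda,\inv,\exit)$ gives each cube $l$ a set
$\exit(l)\subseteq C$ and an invariant $\inv(l)$, which is a
conjunction of constraints $c\bowtie k$ with $c\in C$, $k\in\Int$ and
${\bowtie}\in\{<,\le,\ge,>\}$.  A \emph{move} leads from
$\delta_k^0l$ to $l$, or from $l$ to $\delta_k^1l$.  A run starts in
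$l^0$ with all clocks zero and consists of moves and delays.  During a
delay, all clocks advance at speed one; a move out of $l$ resets the
clocks in $\exit(l)$; and the invariant of the current cube must hold
at all times.  The run is \emph{accepting} if it ends in $L^f$, and
\emph{reachability} asks whether there is an accepting run.

A \emph{track} is a sequence $\pi=(l_0,\dotsc,l_n)$ of cubes joined by
moves, with $l_0=l^0$ and $l_n\in L^f$.  A \emph{schedule} for $\pi$
is a sequence $0=t_0\le t_1\le\dotsb\le t_{n+1}$ such that staying in
$l_i$ from $t_i$ to $t_{i+1}$, for each $i$, is a run.  Invariants are
convex, so they need only be checked on entering and leaving a cube.
Hence the set $S_\pi$ of schedules is defined by $t_0=0$ and
constraints $t_i-t_j\bowtie k$ with $k\in\Int$.  Let $\bar S_\pi$ be
the set obtained by making all constraints non-strict.  If
$S_\pi\ne\emptyset$, then $S_\pi$ is dense in $\bar S_\pi$, because it
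contains the open segment between any point of $S_\pi$ and any point
of $\bar S_\pi$.

\subsection{Real Arithmetic}

Formulas are first-order formulas over $(\Real,+,\cdot,<)$, and the
sets they define are called \emph{semialgebraic}.  Formulas given as
input have integer constants and no symbol for exponentiation.  We
will use the following two results.

\begin{fact}[{\citealp[Part~I, Thms.~1.1 and~1.2]{Renegar92}}]
  \label{fa:qe}
  For every $\omega$ there is a constant $c$ with the following
  property.  Take a prenex formula with at most $\omega$ quantifier
  blocks and at most $\nu$ variables, involving at most $\sigma$ real
  polynomials of degree at most $\sigma$, where $\nu,\sigma\ge2$, and
  put $E=\sigma^{\nu^c}$.  Then the formula is equivalent to a
  quantifier-free one involving at most $E$ polynomials of degree at
  most $E$.  If the coefficients are integers and the formula has
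  length $\ell$, then such a formula with integer coefficients, or the
  truth value in case of a sentence, can be computed in parallel time
  $(\log\ell E)^{O(1)}$ with $(\ell E)^{O(1)}$ processors in the bit
  model.
\end{fact}

\begin{fact}[\citealp{Neff94}]
  \label{fa:roots}
  The complex roots of a nonzero univariate integer polynomial of
  degree at most $\ell$, with coefficients of at most $\ell$ bits, can
  be approximated to within $2^{-\ell}$ in parallel time
  $(\log\ell)^{O(1)}$ with $\ell^{O(1)}$ processors.
\end{fact}

We also use that polynomial parallel time, with exponentially many
processors, can be simulated in polynomial space~\citep{Borodin77,
  FortuneW78}.

\section{HDTA with Observers}
\label{se:obs}

As time passes in cubes of every dimension, we let every cube have its
own rates.  Observers can thus distinguish overlapping from sequential
executions.

\begin{defn}
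  An \emph{HDTA with $d$ observers}, where $d\ge1$, is an HDTA $A$
  together with a map $\rate:L\to\Int^d$.  The \emph{value} of
  $t\in\bar S_\pi$, for a track $\pi=(l_0,\dotsc,l_n)$, is
  \begin{equation*}
    \val_\pi(t)=\sum_{i=0}^n(t_{i+1}-t_i)\,\rate(l_i)\,,
  \end{equation*}
  and $\Val(A)=\bigcup_\pi\val_\pi(S_\pi)\subseteq\Real^d$ is the set
  of values of accepting runs.
\end{defn}

\begin{defn}
  An instance of \emph{approximate reachability} consists of an HDTA
  $A$ with $d$ observers, an existential formula defining a set
  $T\subseteq\Real^d$, and a rational $\epsilon>0$.  It is
  \begin{itemize}
  \item \emph{positive} if $\Val(A)\cap T\ne\emptyset$;
  \item \emph{negative} if $\|z-z'\|>\epsilon$ for all $z\in\Val(A)$
    and $z'\in T$.
  \end{itemize}
  An algorithm solves the problem if it accepts all positive and
  rejects all negative instances.
\end{defn}

Thus rejection guarantees that no accepting run hits $T$, and
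acceptance guarantees that some accepting run comes within $\epsilon$
of $T$.

\begin{exmp}
  Let $a$ and $b$ be actions.  Let $z$ have rate $1$ everywhere, and
  let $z_a$, $z_b$ and $z_{ab}$ have rate $1$ in the cubes whose label
  contains $a$, $b$, or both, respectively, and rate $0$ elsewhere.
  The target
  \begin{equation*}
    z\ge1\;\land\;z\,z_{ab}=z_a\,z_b
  \end{equation*}
  says that at a uniformly random moment of the run, ``$a$ is
  running'' and ``$b$ is running'' are statistically independent.  It
  is unbounded and not convex.
\end{exmp}

\begin{exmp}
  \label{ex:count}
  Let $A_d$ have one clock $c$ and two states $q$ and $q'$, where $q$
  is initial and accepting, $\exit(q)=\{c\}$, and $\inv(q')=(c\ge1)$.
  There are $d$ edges from $q$ to $q'$ with invariant $c\le1$, the
  $i$th of which has the $i$th unit vector as its rate, and one edge
  back.  All other invariants, exit sets and rates are trivial.  Each
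  passage from $q$ to $q'$ lasts exactly one time unit, so
  $\Val(A_d)=\Nat^d$.

  For $A_2$, the target $z_1\ge10\land(2z_2-2z_1-1)z_1=2$ gives a
  negative instance if $\epsilon<\frac15$, as it forces
  $\frac12<z_2-z_1\le\frac35$.  Hence we cannot treat the number of
  iterations of a loop as a real number, even when it is large.  Nor
  can we store it: for $A_1$, the target $\{2^{2^n}\}$ has an
  existential formula with $O(n)$ symbols.
\end{exmp}

\section{One-Dimensional Automata and Lower Bounds}
\label{se:lower}

The automata of Example~\ref{ex:count} show that some tolerance is
necessary, and indeed that it cannot shrink like any power of the
values.

\begin{prop}
  \label{pr:undec}
  Fix $\beta>0$.  No algorithm, given $d$ and a quantifier-free
  formula for $T\subseteq\Real^d$, distinguishes the case
  $\Val(A_d)\cap T\ne\emptyset$ from the case that
  $\|z-z'\|>(1+\|z'\|)^{-\beta}$ for all $z\in\Val(A_d)$ and
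  $z'\in T$.
\end{prop}

\begin{proof}
  It is undecidable whether a non-constant
  $p\in\Int[y_1,\dotsc,y_n]$ has a zero in
  $\Nat^n$~\citep{Matiyasevich93}.  Let $e$ be the degree of $p$ and
  $a$ the sum of the absolute values of its coefficients, and put
  $q(y)=ae(2+\sum_iy_i^2)^e$.  Then $|p(x)-p(y)|\le q(y)\|x-y\|$
  whenever $\|x-y\|\le1$.  Let $d=n+1$ and
  \begin{equation*}
    T=\{(y_0,y)\mid p(y)=0,\ y_0=q(y)^{\lceil1/\beta\rceil}\}\,.
  \end{equation*}
  A zero of $p$ in $\Nat^n$ yields a point of $T\cap\Nat^d$.
  Conversely, suppose that $(x_0,x)\in\Nat^d$ is within
  $(1+\|z'\|)^{-\beta}$ of $z'=(y_0,y)\in T$.  Then $\|x-y\|<1/q(y)$,
  so $|p(x)|<1$, and $p(x)=0$.
\end{proof}

\citet[Prop.~5]{Fahrenberg18} translates timed automata into
one-dimensional HDTA whose edges take no time.  Delays in locations
are unchanged, so if locations carry rates, then the translation
preserves the values of runs.  Our upper bound will therefore apply to
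the multi-priced timed automata of~\citet{Franzle18}
and~\citet{Scoones25} as well.  (Their runs have no final delay, which
is arranged by accepting in a fresh sink of rate zero.)

For $T=\Real^d$, every instance is positive or negative, according to
whether there is an accepting run.  Since reachability for timed
automata is PSPACE-hard~\citep{AlurD94}, the same translation gives:

\begin{cor}
  \label{co:hard}
  Approximate reachability is PSPACE-hard.
\end{cor}

\section{From Runs to Integer Points}
\label{se:runs}

Fix an HDTA $A$ with $d$ observers and put $r=d+1$.  Write
$\Delta_p=\{\alpha\in\Real_{\ge0}^p\mid\sum_j\alpha_j=1\}$.  We
describe $\Val(A)$, up to closure, as a union of simplices with
integer vertices.

A \emph{retiming} is a non-decreasing map $\varphi:\Real\to\Real$ with
$\varphi(0)=0$ and $\varphi(\tau+1)=\varphi(\tau)+1$.  For $k\in\Int$,
$t_i\le t_j+k$ implies $\varphi(t_i)\le\varphi(t_j)+k$.  Hence a
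retiming, applied to each coordinate, maps $\bar S_\pi$ to itself.

Let $t\in\bar S_\pi$, and let $0=f_0<\dotsb<f_p=1$ include the
fractional parts of all $t_i$.  A \emph{slot of phase $j$} is an open
interval $(k+f_{j-1},k+f_j)\subseteq[0,t_{n+1}]$ with $k\in\Nat$.
Every slot is spent in a single cube.  Let $\gamma_j\in\Int^d$ be the
sum, over the slots of phase $j$, of the rates of these cubes.  For
$\alpha\in\Delta_p$, let $\varphi_\alpha$ be the piecewise linear
retiming with $\varphi_\alpha(f_j)=\alpha_1+\dotsb+\alpha_j$.  It
gives the slots of phase $j$ length $\alpha_j$, so
\begin{equation}
  \label{eq:retime}
  \val_\pi(\varphi_\alpha(t))=\sum_{j=1}^p\alpha_j\gamma_j\,.
\end{equation}

If all $t_i$ are multiples of $1/r$, then we call the tuple
$(\gamma_1,\dotsc,\gamma_r)$ obtained from $f_j=j/r$ the
\emph{profile} of $t$.  Let $\Gamma\subseteq(\Int^d)^r$ be the set of
profiles of such $t\in\bar S_\pi$, where $\pi$ ranges over the tracks
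with $S_\pi\ne\emptyset$.

\begin{lem}
  \label{le:simplex}
  The set
  $\{\sum_j\alpha_j\gamma_j\mid\gamma\in\Gamma,\alpha\in\Delta_r\}$
  contains $\Val(A)$ and is contained in the closure of $\Val(A)$.
\end{lem}

\begin{proof}
  The second claim follows from~\eqref{eq:retime} and the density of
  $S_\pi$ in $\bar S_\pi$.  For the first, let $t\in S_\pi$ and choose
  the $f_j$ with $p\ge r$.  Then
  $\val_\pi(t)=\sum_j(f_j-f_{j-1})\gamma_j$.  By Carath\'eodory's
  theorem, this is a convex combination of
  $\gamma_{j_1},\dotsc,\gamma_{j_r}$ for some $j_1<\dotsb<j_r$.  Let
  $\alpha\in\Delta_p$ be $1/r$ at these indices and $0$ elsewhere.
  The coordinates of $\varphi_\alpha(t)\in\bar S_\pi$ are multiples of
  $1/r$, and its profile is $(\gamma_{j_1},\dotsc,\gamma_{j_r})$.
\end{proof}

Next we generate $\Gamma$ by a finite graph with weights in
$(\Int^d)^r$.  Let $M\in\Nat$ bound the absolute values of the
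constants in invariants.  A vertex $(l,\rho,v,j)$ consists of a cube
$l$, a clock region $\rho$~\citep{AlurD94} which satisfies $\inv(l)$,
a valuation $v:C\to\{0,\frac1r,\dotsc,M+1\}$ which satisfies the
non-strict version of $\inv(l)$, and a phase $j\in\{1,\dotsc,r\}$.
From this vertex there are edges to each of the following which is
itself a vertex:
\begin{itemize}
\item $(l,\rho,\min(v+\frac1r,M+1),(j\bmod r)+1)$, with weight
  $\rate(l)$ in the $j$th block and zero in the others;
\item $(l,\rho',v,j)$ for a time successor $\rho'$ of $\rho$, with
  weight zero;
\item $(l',\rho[\exit(l)\gets0],v[\exit(l)\gets0],j)$ for a move from
  $l$ to $l'$, with weight zero.
\end{itemize}
A walk is \emph{accepting} if it starts in $l^0$ with zero region,
zero valuation and phase~$1$, and ends with $l\in L^f$.  The
components $\rho$ and $v$ follow the same track $\pi$, but delay
independently.  By the basic property of regions, $\rho$ can follow
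$\pi$ iff $S_\pi\ne\emptyset$.  The ways for $v$ to follow $\pi$ are
the points of $\bar S_\pi$ whose coordinates are multiples of $1/r$,
and the weight collected is their profile.  Hence $\Gamma$ is the set
of weights of accepting walks.

Let $V$ bound the number of vertices and $K_0\ge1$ the norms of the
rates; both can be taken to have polynomially many bits.  Put $D=dr$,
$K=V^2K_0$, and $m=\lceil2D\log(4DK)\rceil$.  A \emph{scheme} is a
pair $(b,P)\in\Int^D\times\Int^{D\times m}$ such that $b$ is the
weight of an accepting walk of length at most $V^2$, and each column
of $P$ is the weight of a closed walk of length at most $V$, possibly
empty, which starts at a vertex of that accepting walk.  All entries
of a scheme are at most $K$ in absolute value.  The following
decomposition is standard for Parikh images;
compare~\citet{KopczynskiT10}.

\begin{lem}
  \label{le:scheme}
  $\Gamma$ is the union of the sets $b+P\Nat^m$ over all schemes
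  $(b,P)$.  The schemes are the possible outputs of a nondeterministic
  polynomial-space algorithm.
\end{lem}

\begin{proof}
  Inserting closed walks shows that $b+P\Nat^m\subseteq\Gamma$.
  Conversely, cut an accepting walk at the first visit to each vertex,
  into at most $V$ segments.  Within each segment, delete simple
  cycles until it is a simple path.  What remains is an accepting walk
  of length at most $V^2$ which visits the same vertices.  The weight
  removed is a non-negative integer combination of weights of simple
  cycles on these vertices.  By~\citet[Thm.~1]{EisenbrandS06}, any
  non-negative integer combination of vectors in $\Int^D$ of norm at
  most $K$ is such a combination of at most $2D\log(4DK)$ of them.
  This proves the first claim.

  The algorithm guesses $m$ vertices, then an accepting walk through
  all of them, and then a closed walk at each.  Walks are guessed one
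  edge at a time, keeping only the current vertex, the length, the
  weight, and a record of which of the $m$ vertices have been seen.
\end{proof}

\section{Integer Points near Semialgebraic Sets}
\label{se:lattice}

This section does not involve automata.  Its input is an existential
formula defining a set $X\subseteq\Real^m$, with $m\ge1$, and a
rational $\epsilon\in(0,\frac12]$.  Let $n\ge m$ be the size of the
input.  By introducing variables for subterms, we may assume that all
polynomials in the formula have degree at most two.

\subsection{Tame Functions}

We call a quantity \emph{exponential} if it is at most $2^{p(n)}$ for
a fixed polynomial $p$.  We call a set \emph{tame} if it is defined by
a prenex formula with a bounded number of quantifier blocks,
polynomially many variables, and exponentially many polynomials of
exponential degree.  A function is tame if its graph is.  The
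coefficients may be arbitrary real numbers, and \emph{none of the
  bounds in this subsection depends on them}.

Tameness is preserved by binary Boolean operations and by quantifying
over a block of variables.  It is also preserved by unions of
exponentially many sets with a common quantifier prefix $\mathsf Q$,
because $\bigvee_i\mathsf Q\,\psi_i$ is equivalent to
$\exists j\,\mathsf Q\bigvee_i(j=i\land\psi_i)$.  We will nest these
constructions, and those of the next lemma, only to a fixed depth, so
all bounds are uniform.  By Fact~\ref{fa:qe}, a tame set has a
quantifier-free description by exponentially many polynomials of
exponential degree.  In particular, a finite tame subset of $\Real$
has exponential size.

\begin{lem}
  \label{le:tame}
  Let $I\subseteq\Real$ be an interval.
  \begin{enumerate}
  \item[(a)] If $E\subseteq I\times\Real^p$ is tame and projects onto
    $I$, then $E$ contains the graph of a tame function $I\to\Real^p$.
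  \item[(b)] Let $f:I\to\Real$ be tame.  Then $f'$ is tame on its
    domain, and $I$ can be cut at exponentially many points so that on
    each remaining open interval, $f$ is $C^2$ and each of $f$, $f'$,
    $f''$ has constant sign, possibly zero.
  \item[(c)] Every tame function $g$ from a subset of $\Real$ to
    $\Real$ satisfies $P(\tau,g(\tau))=0$ for a nonzero real
    polynomial $P$ of exponential degree.
  \end{enumerate}
\end{lem}

\begin{proof}
  (a) Let $p_i$ be the polynomials in a quantifier-free description of
  $E$.  For $\tau\in I$, let $E_\tau$ consist of the pairs $(\xi,y)$
  with $(\tau,y)\in E$, $\xi\ge\max(1,\|y\|)$, and, for each $i$,
  either $p_i(\tau,y)=0$ or $\xi|p_i(\tau,y)|\ge1$.  This set is
  nonempty.  It is closed, since along a convergent sequence in
  $E_\tau$ the sign of each $p_i$ is eventually its sign at the limit.
  Bounding $\xi$ makes it compact, so it has a lexicographically least
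  element.  Map $\tau$ to the $y$-part of that element.  This takes a
  bounded number of quantifier blocks to express.

  (b) The definitions of derivative and continuity use a bounded
  number of quantifier blocks.  So $f'$ is tame, and so is the set of
  points without a neighborhood on which $f$ has the stated
  properties.  This set is finite, as semialgebraic functions are
  piecewise $C^2$ with semialgebraic derivatives.  Hence it has
  exponential size.

  (c) Let $P$ be the product of the nonzero polynomials in a
  quantifier-free description of the graph.  If $P$ did not vanish at
  some point of the graph, then the graph would contain a neighborhood
  of that point in $\Real^2$.
\end{proof}

A tame curve has a long arc which is almost straight, with small
\emph{relative} error in each of many directions at once:

\begin{lem}
  \label{le:straight}
  Let $x,s:I\to\Real^m$ be tame, where $I$ is an interval of length
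  $R>0$, and let $U\subseteq\Real^m$ be a nonempty set of exponential
  size.  There is an exponential $B$ such that for every
  $\eta\in(0,1]$, $I$ contains an interval $[\tau_0,\tau_0+\ell]$ with
  $\ell\ge\eta R/B$ on which $x$ is $C^1$ and
  \begin{equation*}
    |g(\tau)-g(\tau_0)|\le\eta|g(\tau_0)|
  \end{equation*}
  for each of the functions $g=u\cdot x'$ and $g=u\cdot s$, $u\in U$.
\end{lem}

\begin{proof}
  There are at most $2|U|$ functions $g$.  By Lemma~\ref{le:tame},
  each satisfies a nontrivial equation
  $\sum_{i=0}^ea_i(\tau)g(\tau)^i=0$, where $e$ is exponential and the
  $a_i$ are polynomials of degree at most $e$.  Cut $I$ as in
  Lemma~\ref{le:tame}(b), for the coordinates of $x$ and for all
  $u\cdot x$ and $u\cdot s$.  Cut it also at the real parts of all
  complex roots of all nonzero $a_i$.  These are exponentially many
  cuts.  Let $J$ be the closed middle third of a longest remaining
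  interval, so that $R/|J|$ is exponential.

  On $J$, each $g$ is continuous, monotone and of constant sign.  If
  $\zeta$ is a root of a nonzero $a_i$, then $|\tau-\zeta|\ge|J|$ on
  $J$, so $|\tau-\zeta|$ varies by a factor of at most $2$.  Hence
  $a_i$ has no zero on $J$, and $\log|a_i|$ varies by at most $e$.

  Functions $g$ which vanish on $J$ need no attention, so consider
  another one.  At each $\tau\in J$, the terms $a_i(\tau)g(\tau)^i$
  sum to zero, so the two largest in absolute value differ by a factor
  of at most $e$.  If these have indices $i$ and $j$, then
  $\log|g(\tau)|$ is within $\log e+2e\le3e$ of a constant which
  depends only on $\{i,j\}$.  The range of $\log|g|$ on $J$ is thus
  covered by at most $e^2$ intervals of length $6e$.  As $\log|g|$ is
  continuous and monotone, its total variation on $J$ is at most
  $6e^3$.

  Divide $J$ into $\lceil12|U|e^3/\eta\rceil$ equal parts.  On one of
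  them, the variations of all the $\log|g|$ sum to at most $\eta$.
  There,
  $g(\tau)/g(\tau_0)\in[2^{-\eta},2^\eta]\subseteq[1-\eta,1+\eta]$.
\end{proof}

\subsection{Mobile Points}

Put $N=\lceil m^2/\epsilon^4\rceil$ and $U=\{-N,\dotsc,N\}^m$.  Let
$\cW$ be the set of linear subspaces of $\Real^m$ spanned by subsets
of $U$.  Both $|U|$ and $|\cW|\le|U|^m$ are exponential.  For a
parameter $\eta\in(0,1]$, to be fixed below, and $0\le k\le m$, let
\begin{equation*}
  \theta_k=\frac k{4m}\,,\qquad\eta_k=(9|U|)^{k-m}\eta\,.
\end{equation*}

Informally, a point is $W$-mobile if one can travel from there along
$X$ so that the forms in $U\cap W$ hardly change, while all other
forms in $U$ change a lot.

\begin{defn}
  \label{de:mobile}
  Let $W\in\cW$ and $k=m-\dim W$.  A point $x\in\Real^m$ is
  \emph{$W$-mobile}, with \emph{direction} $s\in\Real^m$, if for every
  $t\in[0,1]$ there is $y\in X$ such that
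  \begin{align}
    |u\cdot s|&\le\theta_k\,, &
    |u\cdot(y-x)|&\le\theta_k
    &&\text{for all }u\in U\cap W\,, \label{eq:slow}\\
    |u\cdot s|&\ge1/\eta_k\,, &
    |u\cdot(y-x-ts)|&\le\eta_k|u\cdot s|
    &&\text{for all }u\in U\setminus W\,. \label{eq:fast}
  \end{align}
  We write $Y_W$ for the set of $W$-mobile points, and
  $Z_W=Y_W\setminus\bigcup\{Y_{W'}\mid W'\in\cW,\ W'\subsetneq W\}$.
\end{defn}

The sets $Y_W$ and $Z_W$ are tame, with bounds independent of $\eta$,
which only enters the coefficients.  It matters here that each $Y_W$
is defined directly from $X$: a definition by recursion on $k$ would
need an unbounded number of quantifier blocks.  As $\theta_0=0$ and
$U$ contains the unit vectors, $Y_{\Real^m}=X$.  Choosing $W$ minimal,
we see that
\begin{equation}
  \label{eq:cover}
  X\subseteq\bigcup_{W\in\cW}Z_W\,.
\end{equation}

The error permitted in~\eqref{eq:fast} may be far larger than $1$.
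Nevertheless, the forms outside $W$ can be disregarded when looking
for integer points.  The proof combines two classical devices: a
positive trigonometric kernel, as in analytic proofs of Kronecker's
theorem, and the cancellation behind van der Corput's first-derivative
test.

\begin{lem}
  \label{le:sound}
  There is an exponential $B$, independent of $\eta$, such that the
  following holds if $\eta\le1/(18B|U|)$.  If $x\in Y_W$ and
  $u\cdot x\in\Int$ for all $u\in U\cap W$, then some point of $X$ is
  within $\epsilon$ of a point of $\Int^m$.
\end{lem}

\begin{proof}
  Consider
  \begin{equation*}
    F(y)=\prod_{i=1}^m\cos^{2N}(\pi y_i)
    =\sum_{u\in U}a_u\cos(2\pi u\cdot y)\,,\qquad
    a_u=\prod_{i=1}^m4^{-N}\binom{2N}{N+u_i}\,.
  \end{equation*}
  The $a_u$ are positive and sum to $1$, and $a_0$ is the largest, so
  $a_0\ge1/|U|$.  If $y$ has distance more than $\epsilon$ from
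  $\Int^m$, then
  $F(y)\le(1-4\epsilon^2)^N\le\exp(-4N\epsilon^2)<1/(2|U|)$, because
  \begin{equation*}
    \ln(2|U|)\le1+m\sqrt{2N}<4m\sqrt N\le4N\epsilon^2\,.
  \end{equation*}
  It thus suffices to find $y\in X$ with $F(y)\ge1/(2|U|)$.

  Let $s$ be a direction for $x$.  By Lemma~\ref{le:tame}(a), the
  points $y$ in Definition~\ref{de:mobile} can be given by a tame
  function $y:[0,1]\to X$; here $x$, $s$ and $\eta$ only enter the
  coefficients.  Let $B$ be an exponential bound on the number of
  intervals which Lemma~\ref{le:tame}(b) yields for any one of the
  functions $u\cdot y$.

  If $u\in U\cap W$, then $u\cdot y(t)$ is within $\frac14$ of the
  integer $u\cdot x$, so $\cos(2\pi u\cdot y(t))\ge0$ for all $t$.

  Let $u\in U\setminus W$ and $f=u\cdot y$.  By~\eqref{eq:fast}, $f$
  is bounded, and the set of $t$ for which $f(t)$ lies in a given
  interval of length $1$ has measure at most
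  $1/|u\cdot s|+2\eta_k\le3\eta$.  Consider one of the at most $B$
  intervals on which $f'$ and $f''$ have constant sign.  If $f'=0$,
  then it has length at most $3\eta$.  Otherwise, cut it at the zeros
  of $\cos(2\pi f)$ into finitely many pieces, each of length at most
  $3\eta$.  The integrals of $\cos(2\pi f)$ over the pieces other than
  the first and last alternate in sign.  Their absolute values are
  monotone, as one sees by taking $f$ as the variable of integration,
  since $1/|f'|$ is monotone.  Their sum is therefore at most $3\eta$
  in absolute value, and the two outer pieces add at most $6\eta$.
  Hence $|\int_0^1\cos(2\pi f(t))\,dt|\le9B\eta$.

  Altogether, $\int_0^1F(y(t))\,dt\ge a_0-9B\eta\ge1/(2|U|)$, so some
  $y(t)$ is as required.
\end{proof}

From now on, fix $\eta=2^{-p(n)}$ for a polynomial $p$ large enough
for Lemma~\ref{le:sound}.  Then $1/\eta_0$ is exponential.  We show
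next that on $Z_W$, the forms in $U\cap W$ have little room to vary.

\begin{lem}
  \label{le:narrow}
  There is an exponential $R$ such that for all $W\in\cW$ and
  $u_0\in U\cap W$, the set $u_0\cdot Z_W=\{u_0\cdot x\mid x\in Z_W\}$
  contains no interval of length $R$.
\end{lem}

\begin{proof}
  Put $H=m(mN)^m$ and $\Lambda=8mH/\eta_0$.  By Cramer's rule, if
  $u\in U$ is in the span of $U'\subseteq U$, then it is a combination
  of at most $m$ elements of $U'$, with coefficients of absolute value
  at most $(mN)^m$.  Hence
  \begin{equation}
    \label{eq:cramer}
    |u\cdot w|\le H\max_{u'\in U'}|u'\cdot w|
    \qquad\text{for all }w\in\Real^m\,.
  \end{equation}

  Suppose that $u_0\cdot Z_W$ contains an interval $I$ of length $R$.
  We will find a point of $Z_W$ which is $W'$-mobile for some
  $W'\subsetneq W$, a contradiction.  Let $k=m-\dim W$.

  \emph{A straight arc.}  By Lemma~\ref{le:tame}(a), there are tame
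  functions $x,s:I\to\Real^m$ such that $u_0\cdot x(\tau)=\tau$, and
  $x(\tau)$ belongs to $Z_W$ and is $W$-mobile with direction
  $s(\tau)$.  Apply Lemma~\ref{le:straight} with precision $\eta_0$.
  Its bound $B$ does not depend on $I$, so we may take
  $R=B\Lambda^{m+1}/\eta_0$, which is exponential.  We obtain an
  interval $[\tau_0,\tau_0+\Lambda^{m+1}]$ on which, with
  $x_0=x(\tau_0)$, $w=x'(\tau_0)$ and $s_0=s(\tau_0)$,
  \begin{align}
    |u\cdot(x(\tau)-x_0-(\tau-\tau_0)w)|
    &\le\eta_0(\tau-\tau_0)|u\cdot w|\,, \label{eq:x}\\
    |u\cdot(s(\tau)-s_0)|&\le\eta_0|u\cdot s_0| \label{eq:s}
  \end{align}
  for all $u\in U$.  Note that $u_0\cdot w=1$.

  \emph{The subspace.}  For $0\le j\le m+1$, let $W_j$ be the span of
  those $u\in U\cap W$ for which $\Lambda^j|u\cdot w|\le1/(8mH)$.
  These $m+2$ subspaces form a descending chain, so $W_j=W_{j+1}$ for
  some $j\le m$.  Put $W'=W_j$ and $h=\Lambda^{j+1}$.
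  Using~\eqref{eq:cramer} for $W_{j+1}$, and the definition of $W_j$,
  we get
  \begin{equation}
    \label{eq:gap}
    \begin{aligned}
      h|u\cdot w|&\le1/(8m) &&\text{for }u\in U\cap W'\,,\\
      h|u\cdot w|&\ge1/\eta_0 &&\text{for }u\in(U\cap W)\setminus W'\,.
    \end{aligned}
  \end{equation}
  As $h|u_0\cdot w|=h\ge1$, we have $u_0\notin W'$, so
  $W'\subsetneq W$.

  \emph{The direction.}  For $u\in U\setminus W$ we have
  $u\cdot s_0\ne0$, and the numbers $\kappa$ with
  $|u\cdot(hw+\kappa s_0)|<|u\cdot s_0|/(2|U|)$ form an interval of
  length $1/|U|$.  There are fewer than $|U|$ such $u$, so some
  $\kappa\in[0,1]$ avoids all these intervals.  Put
  $\tilde s=hw+\kappa s_0$.  Then
  \begin{equation}
    \label{eq:nocancel}
    |u\cdot s_0|\le2|U|\,|u\cdot\tilde s|\,,\qquad
    h|u\cdot w|\le3|U|\,|u\cdot\tilde s|
    \qquad\text{for }u\in U\setminus W\,.
  \end{equation}

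  \emph{Mobility.}  We claim that $x_0$ is $W'$-mobile with direction
  $\tilde s$.  The codimension of $W'$ is at least $k+1$, and
  conditions~\eqref{eq:slow} and~\eqref{eq:fast} weaken as the index
  grows, so it suffices to check them with $\theta_{k+1}$ and
  $\eta_{k+1}$.  Given $t\in[0,1]$, let $\tau=\tau_0+th$.  Let
  $y\in X$ be the point which $W$-mobility of $x(\tau)$, with
  direction $s(\tau)$, provides for the parameter $\kappa t$.  There
  are three cases for $u\in U$.

  If $u\in W'$, then~\eqref{eq:gap} and~\eqref{eq:x} give
  \begin{equation*}
    |u\cdot\tilde s|\le\tfrac1{8m}+\theta_k\le\theta_{k+1}\,,\qquad
    |u\cdot(y-x_0)|\le\theta_k+2h|u\cdot w|\le\theta_{k+1}\,.
  \end{equation*}

  If $u\in W\setminus W'$, then $|u\cdot s_0|\le\frac14$ and
  $\eta_0h|u\cdot w|\ge1$.  Therefore
  $|u\cdot\tilde s|\ge\frac12h|u\cdot w|\ge1/(2\eta_0)\ge1/\eta_{k+1}$,
  and
  \begin{align*}
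    |u\cdot(y-x_0-t\tilde s)|
    &\le|u\cdot(y-x(\tau))|+|u\cdot(x(\tau)-x_0-thw)|+|u\cdot s_0|\\
    &\le\tfrac14+\eta_0h|u\cdot w|+\tfrac14
      \le4\eta_0|u\cdot\tilde s|\le\eta_{k+1}|u\cdot\tilde s|\,.
  \end{align*}

  If $u\notin W$, then
  $|u\cdot\tilde s|\ge1/(2|U|\eta_k)\ge1/\eta_{k+1}$
  by~\eqref{eq:nocancel}.  Write
  \begin{equation*}
    y-x_0-t\tilde s=\bigl(y-x(\tau)-\kappa ts(\tau)\bigr)
    +\kappa t\bigl(s(\tau)-s_0\bigr)+\bigl(x(\tau)-x_0-thw\bigr)\,.
  \end{equation*}
  Estimating the three terms by~\eqref{eq:fast}, \eqref{eq:s}
  and~\eqref{eq:x}, and then using~\eqref{eq:nocancel}, we find
  \begin{align*}
    |u\cdot(y-x_0-t\tilde s)|
    &\le2\eta_k|u\cdot s_0|+\eta_0|u\cdot s_0|+\eta_0h|u\cdot w|\\
    &\le9|U|\eta_k|u\cdot\tilde s|=\eta_{k+1}|u\cdot\tilde s|\,.
  \end{align*}
  This proves the claim, which contradicts $x_0\in Z_W$.
\end{proof}

\subsection{The Algorithm}

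By Lemma~\ref{le:narrow}, only exponentially many integers occur in
the sets $u\cdot Z_W$ with $u\in U\cap W$.  They may have
exponentially many digits, but a list containing them can be computed
in parallel.

\begin{thm}
  \label{th:lattice}
  There is a polynomial-space algorithm which takes an existential
  formula defining $X\subseteq\Real^m$ and a rational
  $\epsilon\in(0,\frac12]$, and has the following properties.  If
  $X\cap\Int^m\ne\emptyset$, then it accepts.  If it accepts, then
  $\|x-y\|\le\epsilon$ for some $x\in\Int^m$ and $y\in X$.
\end{thm}

\begin{proof}
  We may take the bound $R$ of Lemma~\ref{le:narrow}, like $1/\eta$,
  to be $2$ raised to a fixed polynomial in $n$.  The algorithm has
  three stages.
  \begin{enumerate}
  \item For all $W\in\cW$ and $u\in U\cap W$, compute a
    quantifier-free description of $u\cdot Z_W\subseteq\Real$.
  \item Approximate, to within $1$, the complex roots of all nonzero
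    polynomials in these descriptions.  List the set $Q$ of integers
    within $R+1$ of the real part of one of the approximations.
  \item Accept iff the following sentence is true:
    \begin{equation*}
      \exists x\ \bigvee_{W\in\cW}\Bigl(x\in Y_W\land
      \bigwedge_{u\in U\cap W}\ \bigvee_{q\in Q}u\cdot x=q\Bigr)\,.
    \end{equation*}
  \end{enumerate}

  If the algorithm accepts, then Lemma~\ref{le:sound} provides the
  required points.  Conversely, let $x\in X\cap\Int^m$.
  By~\eqref{eq:cover}, $x\in Z_W\subseteq Y_W$ for some $W$.  Let
  $u\in U\cap W$.  Some nonzero polynomial in the description of
  $u\cdot Z_W$ has a root in $[u\cdot x-R,u\cdot x+R]$.  For otherwise
  all signs would be constant on this interval, and it would be
  contained in $u\cdot Z_W$, contrary to Lemma~\ref{le:narrow}.  Hence
  the integer $u\cdot x$ belongs to $Q$, and the sentence is true.

  For the complexity, represent the elements of $\cW$ by spanning
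  $m$-tuples from $U$; repetitions do no harm, and membership and
  inclusion are decided by linear algebra in polynomial time.  The
  tame formulas for the sets $u\cdot Z_W$ can then be written down in
  polynomial parallel time.  After clearing denominators, they have
  integer coefficients and exponential length.  By Fact~\ref{fa:qe},
  the first stage takes polynomial parallel time and has output of
  exponential length.  The same holds for the second stage by
  Fact~\ref{fa:roots}, as $R$ is exponential.  The sentence of the
  third stage has exponential length, and it has a prenex form with
  polynomially many variables in a bounded number of blocks, so
  Fact~\ref{fa:qe} applies once more.  The whole computation takes
  polynomial parallel time with exponentially many processors, and can
  thus be carried out in polynomial space.
\end{proof}

\section{Approximate Reachability for HDTA is in PSPACE}
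\label{se:main}

It remains to combine the two preceding sections.  The convex
coefficients of Lemma~\ref{le:simplex} become existentially quantified
variables.  Since they are bounded, they do not magnify rounding
errors.

\begin{lem}
  \label{le:upper}
  Approximate reachability can be solved in polynomial space.
\end{lem}

\begin{proof}
  Let $(A,T,\epsilon)$ be an instance; we may assume $\epsilon\le1$.
  Using Lemma~\ref{le:scheme}, guess a scheme $(b,P)$.  For
  $\alpha\in\Delta_r$ and $x\in\Real^m$, put
  $G_\alpha(x)=\sum_j\alpha_j(b+Px)_j$, where $(\cdot)_j\in\Real^d$
  denotes the $j$th block.  Then
  $\|G_\alpha(x)-G_\alpha(y)\|\le mK\|x-y\|$.  The set
  \begin{equation*}
    X=\{x\in\Real_{\ge0}^m\mid\exists\alpha\in\Delta_r:G_\alpha(x)\in T\}
  \end{equation*}
  has an existential formula of polynomial length.  Run the algorithm
  of Theorem~\ref{th:lattice} on $X$ with tolerance $\epsilon/(2mK)$,
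  and accept if it does.

  If the instance is positive, then by Lemmas~\ref{le:simplex}
  and~\ref{le:scheme}, some scheme has $X\cap\Int^m\ne\emptyset$, and
  this guess leads to acceptance.

  If some guess leads to acceptance, then there are $x\in\Int^m$ and
  $y\in X$ with $\|x-y\|\le\epsilon/(2mK)<1$.  As $y$ is non-negative,
  $x\in\Nat^m$, and so $b+Px\in\Gamma$.  Choose $\alpha\in\Delta_r$
  with $G_\alpha(y)\in T$.  The point $G_\alpha(x)$ is within
  $\epsilon/2$ of $G_\alpha(y)$, and by Lemma~\ref{le:simplex} it lies
  in the closure of $\Val(A)$.  Hence the instance is not negative.

  Savitch's theorem removes the nondeterminism.
\end{proof}

In view of Corollary~\ref{co:hard}, this bound is tight:

\begin{thm}
  \label{th:main}
  Approximate reachability for HDTA with observers is PSPACE-complete.
  Here the number of observers is part of the input, their rates are
  arbitrary integers, the target is given by an arbitrary existential
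  formula, and the additive tolerance $\epsilon>0$ is given in binary.
\end{thm}

\section{Parallel Composition}
\label{se:tensor}

The cubes of the \emph{tensor product} $A^1\otimes\dotsb\otimes A^p$
of~\citet{Fahrenberg18} are the tuples of cubes of the factors.  A
move is a move in one component, invariants are conjoined, and exit
sets are united.  A tuple is initial or accepting if all its
components are.  The product may be exponentially larger than the list
of its factors, so building it before applying Theorem~\ref{th:main}
would cost exponential space.  This can be avoided, even if the rates
depend on several components at once.

\begin{cor}
  Approximate reachability remains PSPACE-complete for tensor products
  given by the list of their factors and a Boolean circuit which
  computes $\rate$ on tuples of cubes.
\end{cor}

\begin{proof}
  The automaton enters the proof of Lemma~\ref{le:upper} only through
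  the graph of Sect.~\ref{se:runs}.  Its vertices and weights still
  have polynomially many bits, and its edges can be recognized in
  polynomial time from the factors and the circuit.  So
  Lemma~\ref{le:scheme} holds unchanged.  Hardness holds already for
  one factor.
\end{proof}

\section{Conclusion}

PSPACE-completeness of reachability for HDTA persists when polynomial
constraints are imposed on the accumulated durations at the end of a
run, provided that these durations may be off by a given additive
tolerance.  By Proposition~\ref{pr:undec}, this proviso can neither be
dropped nor be replaced by a tolerance which decays polynomially.

The argument uses little about automata beyond
Lemmas~\ref{le:simplex} and~\ref{le:scheme}, and we expect
Theorem~\ref{th:lattice} to be useful for other models whose values
have a similar description.  Our algorithm relies on quantifier
elimination and is not meant to be practical.  We leave open whether
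it can be combined with the zone-based methods which are available for
ordinary reachability.

\begin{thebibliography}{99}

\bibitem[Alur et~al.(1997)]{AlurCH97}
R.~Alur, C.~Courcoubetis, and T.A. Henzinger (1997).
Computing accumulated delays in real-time systems.
\emph{Formal Methods Syst. Des.}, 11(2).

\bibitem[Alur and Dill(1994)]{AlurD94}
R.~Alur and D.L. Dill (1994).
A theory of timed automata.
\emph{Theor. Comput. Sci.}, 126(2).

\bibitem[Amrane et~al.(2024)]{Amrane24}
A.~Amrane, H.~Bazille, E.~Clement, U.~Fahrenberg, and
P.~Schlehuber-Caissier (2024).
Higher-dimensional timed automata for real-time concurrency.
arXiv:2401.17444, revised version.

\bibitem[Borodin(1977)]{Borodin77}
A.~Borodin (1977).
On relating time and space to size and depth.
\emph{SIAM J. Comput.}, 6(4).

\bibitem[Bouyer et~al.(2007)]{BouyerBBR07}
P.~Bouyer, T.~Brihaye, V.~Bruy\`ere, and J.-F. Raskin (2007).
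On the optimal reachability problem of weighted timed automata.
\emph{Formal Methods Syst. Des.}, 31(2).

\bibitem[Eisenbrand and Shmonin(2006)]{EisenbrandS06}
F.~Eisenbrand and G.~Shmonin (2006).
Carath\'eodory bounds for integer cones.
\emph{Oper. Res. Lett.}, 34(5).

\bibitem[Fahrenberg(2018)]{Fahrenberg18}
U.~Fahrenberg (2018).
Higher-dimensional timed automata.
arXiv:1802.07038.

\bibitem[Fahrenberg(2022)]{Fahrenberg22}
U.~Fahrenberg (2022).
Higher-dimensional timed and hybrid automata.
\emph{Leibniz Trans. Embed. Syst.}, 8(2).

\bibitem[Fortune and Wyllie(1978)]{FortuneW78}
S.~Fortune and J.~Wyllie (1978).
Parallelism in random access machines.
In \emph{STOC}.

\bibitem[Fr\"anzle et~al.(2018)]{Franzle18}
M.~Fr\"anzle, M.~Shirmohammadi, M.~Swaminathan, and J.~Worrell (2018).
Costs and rewards in priced timed automata.
In \emph{ICALP}. arXiv:1803.01914.

\bibitem[Gao et~al.(2012)]{GaoAC12}
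S.~Gao, J.~Avigad, and E.M. Clarke (2012).
$\delta$-complete decision procedures for satisfiability over the reals.
In \emph{IJCAR}.

\bibitem[van Glabbeek(2006)]{Glabbeek06}
R.J. van Glabbeek (2006).
On the expressiveness of higher dimensional automata.
\emph{Theor. Comput. Sci.}, 356(3).

\bibitem[Henzinger et~al.(1992)]{HenzingerMP92}
T.A. Henzinger, Z.~Manna, and A.~Pnueli (1992).
What good are digital clocks?
In \emph{ICALP}.

\bibitem[Khachiyan and Porkolab(2000)]{KhachiyanP00}
L.~Khachiyan and L.~Porkolab (2000).
Integer optimization on convex semialgebraic sets.
\emph{Discrete Comput. Geom.}, 23(2).

\bibitem[Kopczy\'nski and To(2010)]{KopczynskiT10}
E.~Kopczy\'nski and A.W. To (2010).
Parikh images of grammars: Complexity and applications.
In \emph{LICS}.

\bibitem[Matiyasevich(1993)]{Matiyasevich93}
Y.V. Matiyasevich (1993).
\emph{Hilbert's Tenth Problem}. MIT Press.

\bibitem[Neff(1994)]{Neff94}
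C.A. Neff (1994).
Specified precision polynomial root isolation is in NC.
\emph{J. Comput. Syst. Sci.}, 48(3).

\bibitem[Peterzil and Starchenko(2018)]{PeterzilS18}
Y.~Peterzil and S.~Starchenko (2018).
Algebraic and o-minimal flows on complex and real tori.
\emph{Adv. Math.}, 333.

\bibitem[Pratt(1991)]{Pratt91}
V.R. Pratt (1991).
Modeling concurrency with geometry.
In \emph{POPL}.

\bibitem[Renegar(1992)]{Renegar92}
J.~Renegar (1992).
On the computational complexity and geometry of the first-order theory
of the reals, Parts I--III.
\emph{J. Symb. Comput.}, 13(3).

\bibitem[Scoones et~al.(2025)]{Scoones25}
A.~Scoones, M.~Shirmohammadi, and J.~Worrell (2025).
Reachability for multi-priced timed automata with positive and negative
rates.
In \emph{CSL}, volume 326 of \emph{LIPIcs}. arXiv:2407.18131.

\end{thebibliography}

\end{document}
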